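# Sharp minimax bounds for the density of an estimated one-dimensional sufficient reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sufficient reduction $W=\beta_0X$ can be estimated at rate $\sqrt n$, one expects to estimate the density of $W$ as well as if $\beta_0$ were known. We show that this can fail for a one-dimensional reduction, and we find the exact price. We work in the Gaussian linear model with predictors in a sufficiently large ball. The density of $W$ has $q\ge2$ bounded derivatives, and its product with the conditional mean of the discarded predictors is Hölder of order $\gamma\in[0,1/2)$. The minimax error at a point is then of order $n^{-q/(2q+2-2\gamma)}$, which for $\gamma=0$ is the two-dimensional rate. We determine the limit of the normalized minimax quadratic risk. For two predictors it is given by a Landau–Kolmogorov constant and the minimax risk of a bounded normal mean. For any number of predictors we obtain the exact asymptotic length of the shortest equal-tailed, fixed-length confidence intervals. Finally, every estimator misses the oracle rate at some fixed distribution, and the same holds for the class densities in a logistic model.

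## 1 Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by $d<p$ linear combinations $W=\beta_0X$ that retain its information about a response $Y$. The matrix $\beta_0$ is estimated first, usually at rate $\sqrt n$, and a nonparametric method is then applied to the estimated combinations.

Forzani, Rodriguez and Sued [1] study the Nadaraya–Watson estimator computed in this way and obtain the same limit law as with the true reduction. They explain this by the gap between the parametric and the nonparametric rates. They also state that the density of $W$ within each class of a binary response can be estimated at the rate available when $\beta_0$ is known. Their assumptions make the density of $W$ smooth, but ask only for continuity of $\mathbb E(X\mid W=\cdot)$.

Several related results are known. Mammen, Rothe and Schienle [2] expand regression estimators with generated covariates, under smoothness conditions on conditional expectations given the perturbed covariate. Efromovich [3] proves that the density of regression errors can be estimated with the oracle rate and constant under suitable conditions. Lepski and Serdyukova [4] and Serdyukova [5] show that an unknown index costs a logarithmic factor in pointwise regression, using links that are too weak to reveal the index.

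The goal of this work is to find how far the principle in [1] extends. We show that for $d=1$ the density of $W$ can suffer a polynomial loss, even with a known linear link, and we compute the loss including its constant.

Here is one case. Take a Gaussian linear model with noise level $\sigma$, and predictors in a sufficiently large ball with $\mathbb EXX^T\succeq I_p$. Suppose that $|f_W''|\le L$ and that the weighted mean of the discarded predictors, defined in (1) below, has oscillation at most $M$. Then the shortest fixed-length interval for $f_W(0)$ with both tail errors at most $\alpha$ has half-length
$$
(1+o(1))\left(\frac{9\,L\,M^2\sigma^2z_\alpha^2}{32\,n}\right)^{1/3},\qquad z_\alpha=\Phi^{-1}(1-\alpha).
$$
If $\beta_0$ were known, the order would be $n^{-2/5}$.

Our treatment of the limiting Gaussian problem comes from the theory of linear functionals of Ibragimov and Khas'minskii [6], Donoho and Liu [7] and Donoho [8]. One-sided bounds in that theory are treated by Armstrong and Kolesár [9]. For the quadratic risk at a point, the theory generally gives the minimax constant only within a factor $1.25$. Exact constants from optimal recovery are known for the uniform loss (Korostelev [10]). The new step here is that the nonparametric part of the problem can be learned with negligible error, leaving a Gaussian problem of dimension $p-1$. This makes an exact pointwise constant accessible. We know of no earlier result of this kind for an estimated reduction.

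Section 2 introduces the problem and Section 3 states the main results. Section 4 explains what happens to the kernel estimators of [1]. The proofs are in the Appendix.

## 2 Estimating the density after a linear reduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $p\ge2$. Except in Section 4, $d=1$ and $\beta_0$ is a unit row vector. Let $f$ be the density of $W=\beta_0X$, and put
$$
Z=X-\beta_0^TW,\qquad \mu(w)=\mathbb E(Z\mid W=w)f(w). \tag{1}
$$
We want to estimate $f(\beta_0x_0)$ at a given $x_0$. We place the origin at $x_0$, so the target is $f(0)$. Estimators may be randomized.

Informally, tilting $\beta_0$ by a small vector $\theta$ changes the density by $-\theta^T\mu'$. Smoothness of $f$ gives no control of $\mu'$, so a tilt of size $n^{-1/2}$ can have a much larger effect than $n^{-1/2}$.

For a scalar or vector function $U$ on $\mathbb R$, write
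$$
[U]_\gamma=\sup_{w\ne w'}\frac{\|U(w)-U(w')\|}{|w-w'|^\gamma}.
$$
Thus $[U]_0$ is the oscillation of $U$.

## 3 Assumptions and main results

Fix an integer $q\ge2$, a number $0\le\gamma<1/2$, and positive constants $L,M,\sigma,R$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

- **B.1** $\|X\|\le R$ and $\mathbb EXX^T\succeq I_p$.
- **B.2** $f\in C^q(\mathbb R)$ and $\|f^{(q)}\|_\infty\le L$.
- **B.3** A version of $\mu$ satisfies $[\mu]_\gamma\le M$.
- **B.4** $Y=\beta_0X+\sigma\zeta$, where $\zeta\sim\mathcal N(0,1)$ is independent of $X$.

Throughout, $R\ge R_0(p,q,L,M)$, a constant specified in Section 5.3.

Conditions B.1 and B.2 imply $f\le B:=L(2R)^q/q!$. In particular $\mu$ is bounded, so for $\gamma=0$ condition B.3 only quantifies a bound that already holds. Under B.4, $W$ is sufficient and least squares estimates $\beta_0$ at rate $\sqrt n$. Our lower bounds carry over to every larger model, such as one with an unknown link.

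Define
$$
r=\frac q{q+1-\gamma},\qquad h_n=\Big(\frac{M\sigma}{L\sqrt n}\Big)^{1/(q+1-\gamma)},\qquad s_n=Lh_n^q=L^{1-r}\Big(\frac{M\sigma}{\sqrt n}\Big)^r. \tag{2}
$$
If $\beta_0$ is known, a kernel estimator has error of order at most $n^{-q/(2q+1)}$. This is $o(s_n)$ precisely because $\gamma<1/2$.

### 3.1 Quadratic risk

The answer involves the Landau–Kolmogorov constant
$$
\kappa=\sup\{U'(0):U\in C_c^\infty(\mathbb R),\ [U]_\gamma\le1,\ \|U^{(q+1)}\|_\infty\le1\}.
$$
It also involves the following Gaussian problem, in dimension $k=p-1$. Let $T\subset\mathbb R^k$ be nonempty, compact and convex, and let $\ell\in\mathbb R^k$. Call $(T,\ell)$ *admissible* if there are $F\in C_c^\infty(\mathbb R)$ and $G\in C_c^\infty(\mathbb R;\mathbb R^k)$ with
$$
[G]_\gamma\le1,\qquad G'(0)=\ell,\qquad \|F^{(q)}-t^TG^{(q+1)}\|_\infty\le1\quad\text{for all }t\in T. \tag{3}
$$
With $N\sim\mathcal N(0,I_k)$, put
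$$
\mathcal R(T,\ell)=\inf_\delta\max_{t\in T}\mathbb E\{\delta(t+N)-\ell^Tt\}^2,\qquad \Gamma_k=\sup_{(T,\ell)\text{ admissible}}\mathcal R(T,\ell).
$$
Finally, let $\rho(\tau)$ be the minimax quadratic risk for estimating $t\in[-\tau,\tau]$ from one $\mathcal N(t,1)$ observation.

**Theorem 1.** *For the class $\mathcal P$, with $R\ge R_0$, the following hold.*

*(a) The minimax risk satisfies*
$$
\lim_{n\to\infty}s_n^{-2}\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E_P\{\hat f-f(0)\}^2=\Gamma_{p-1}.
$$

*(b) For every $k\ge1$,*
$$
\kappa^2\sup_{\tau>0}\tau^{2r-2}\rho(\tau)=\Gamma_1\le\Gamma_k\le\kappa^2r^r(1-r)^{1-r}\le1.25\,\Gamma_1 .
$$

*(c) Let $\mathcal K_j=\frac4\pi\sum_{i\ge0}\{(-1)^i/(2i+1)\}^{j+1}$ be the Favard constants. Then*
$$
\kappa=\frac{\mathcal K_q}{(2\mathcal K_{q+1})^{q/(q+1)}}\quad\text{if }\gamma=0,\qquad
\kappa=\frac{3-\gamma}2\,\{12(1-\gamma)\}^{-\frac{1-\gamma}{3-\gamma}}\quad\text{if }q=2 .
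$$

For $\gamma=0$ we have $s_n\asymp n^{-q/(2q+2)}$, so estimating the direction costs one full dimension. For $p\ge3$ the limit in (a) is characterized variationally, and we do not evaluate it beyond the bounds in (b).

### 3.2 Confidence intervals

For confidence intervals the constant is explicit for every $p$. Fix $0<\alpha<1/2$. Let $\Lambda_n(\alpha)$ be the infimum of the numbers $u$ for which some estimator satisfies
$$
P\{\hat f>f(0)+u\}\le\alpha\quad\text{and}\quad P\{\hat f<f(0)-u\}\le\alpha\qquad\text{for all }P\in\mathcal P .
$$

**Theorem 2.** *For the class $\mathcal P$, with $R\ge R_0$,*
$$
\lim_{n\to\infty}\Lambda_n(\alpha)/s_n=\kappa\,z_\alpha^{\,r}.
$$

When $q=2$ and $\gamma=0$, we have $\kappa=(9/32)^{1/3}$. This gives the formula in the Introduction.

### 3.3 A fixed distribution

The statements in [1] concern one distribution at a time, so a minimax bound does not by itself contradict them. The next result does.

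**Theorem 3.** *Let $R\ge R_0$. Let $\hat f_n$ be any sequence of estimators and let $c_n\downarrow0$. There is a law $P\in\mathcal P$, under which $X$ has a continuous density and $f(0)>0$, such that*
$$
\limsup_{n\to\infty}P\{|\hat f_n-f(0)|>c_ns_n\}\ge1/3 .
$$
*The same holds if B.4 is replaced by the binary model $P(Y=1\mid X)=(1+e^{-W})^{-1}$ and $f(0)$ by the class density $f_{W\mid Y=a}(0)$, for $a=0$ or $a=1$.*

These laws satisfy Assumptions A.1–A.5 of [1]. Indeed, the link is smooth and $X$ has a continuous, compactly supported density, so all the conditional moments involved are continuous at $0$. Least squares, or logistic maximum likelihood, supplies a $\sqrt n$-consistent direction. Taking $c_n$ to decrease slowly shows that, under those assumptions, no estimator of the class densities always attains the oracle rate.

## 4 Kernel estimators based on an estimated reduction

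In this section $d$ is arbitrary and B.2–B.4 are not assumed. For a function $Q=Q(X,Y)$, define
$$
A_n(\beta)=\frac1{nh^d}\sum_{i=1}^nQ_iK\Big(\frac{\beta X_i}h\Big),\qquad \mu_Q(w)=\mathbb E(QX\mid W=w)f(w).
$$

**Proposition 4.** *Assume that $X$ is bounded, $K\in C_c^2(\mathbb R^d)$, and $\mathbb E(1+Q^2\mid W=w)f(w)$ is bounded near $0$. Let $\sqrt n(\hat\beta-\beta_0)=O_P(1)$, $h\to0$ and $nh^2\to\infty$. Then*
$$
A_n(\hat\beta)-A_n(\beta_0)=\frac1h\int\nabla K(u)^T(\hat\beta-\beta_0)\mu_Q(hu)\,du+O_P\Big(\frac1{nh^2}+\frac1{nh^{1+d/2}}\Big). \tag{4}
$$

The remainder is $o_P((nh^d)^{-1/2})$ if $d\ge2$ or $nh^3\to\infty$. Since $\int\nabla K=0$, we may subtract $\mu_Q(0)$ inside the integral. This has three consequences.

1. If $d\ge2$ and $\mu_Q$ is continuous at $0$, the leading term is also $o_P((nh^d)^{-1/2})$.
2. If $d=1$ and $\mu_Q$ is Hölder of order $\gamma\le1$ at $0$, the leading term is $O_P(n^{-1/2}h^{\gamma-1})$. So the oracle rate is kept for $\gamma\ge1/2$, and the threshold $1/2$ in Section 3 is sharp.
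3. Suppose $\mathbb E(Y\mid X)=\xi(W)$ with $\xi$ Lipschitz at $0$, and take $Q=Y-\xi(0)$. Then $\mu_Q(w)=O(\|w\|)$, and the leading term is $O_P(n^{-1/2})$.

The third point shows that the regression estimator is protected by a cancellation between its numerator and denominator. Our results therefore do not contradict the limit law in [1, Theorem 1]. However, the separate statement for the numerator and the denominator, [1, Proposition 5], fails for $d=1$.

**Example.** Let $f_0$ and $g$ be smooth, symmetric, compactly supported densities, with $f_0(0)>0$ and $\int z^2g(z)\,dz=1$. For $0<\gamma<1/2$ and small $c>0$, let $X$ have density
$$
f_0(w)g(z)\{1+cz\,\mathrm{sign}(w)|w|^\gamma\},
$$
and let $Y=X_1+\zeta$. Use normalized least squares, the kernel $K(u)\propto(1-u^2)_+^3$, $h=n^{-1/4}$ and $Q=1$. All the hypotheses of [1] hold with $q=2$. By (4),
$$
\sqrt{nh}\{A_n(\hat\beta)-A_n(\beta_0)\}=-h^{\gamma-1/2}\sqrt n\,\hat\beta_2\Big\{c\gamma f_0(0)\int K(u)|u|^{\gamma-1}du+o(1)\Big\}+o_P(1).
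$$
Since $\sqrt n\hat\beta_2$ has a nondegenerate normal limit, this diverges in absolute value, in probability. The proof in [1] differentiates $\mu_Q$, which is only assumed to be continuous there.

## 5 Appendix

We repeatedly use the bound
$$
[U]_\gamma\le2b^{-\gamma}\|U\|_\infty+b^{1-\gamma}\|U'\|_\infty,\qquad b>0. \tag{5}
$$

### 5.1 Proof of Theorem 1(b) and (c)

A finite difference formula for $U'(0)$ that is exact on polynomials of degree $q$ shows that $\kappa<\infty$. Rescaling the argument and the values of $U$ gives
$$
|U'(0)|\le\kappa\,[U]_\gamma^{\,r}\,\|U^{(q+1)}\|_\infty^{1-r},\qquad U\in C_c^\infty(\mathbb R). \tag{6}
$$
This is sharp for any prescribed positive bounds on the two seminorms.

Let $(T,\ell)$ be admissible and let $u\in T_0=\{(t-t')/2:t,t'\in T\}$. By (3), the function $U=u^TG$ satisfies $[U]_\gamma\le\|u\|$ and $\|U^{(q+1)}\|_\infty\le1$. Hence
$$
|\ell^Tu|\le\kappa\|u\|^r,\qquad u\in T_0. \tag{7}
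$$
The next lemma is a form of the optimal recovery argument of Donoho [8].

**Lemma 5.** *For every admissible pair and every $\tau>0$ there are $a\in\mathbb R$ and $c\in\mathbb R^k$ with*
$$
\|c\|\le\kappa r\tau^{r-1},\qquad \max_{t\in T}|a+c^Tt-\ell^Tt|\le\kappa(1-r)\tau^r .
$$

*Proof.* Concavity gives $\|u\|^r\le(1-r)\tau^r+r\tau^{r-1}\|u\|$. By (7),
$$
\max_{u\in T_0}\ \min_{\|c\|\le\kappa r\tau^{r-1}}(\ell-c)^Tu\le\kappa(1-r)\tau^r .
$$
Both sets are compact and convex, so the minimum and maximum can be interchanged. For the resulting $c$, the range of $(\ell-c)^Tt$ on $T$ has length at most $2\kappa(1-r)\tau^r$. Take $a$ to be its midpoint. ∎

**Proof of (b).** Take $\tau^2=r/(1-r)$. The affine rule of Lemma 5 has risk at most
$$
\kappa^2\{(1-r)^2\tau^{2r}+r^2\tau^{2r-2}\}=\kappa^2r^r(1-r)^{1-r}.
$$
This bounds $\Gamma_k$. Adding zero coordinates shows that $\Gamma_k\ge\Gamma_1$.

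If $k=1$, then $T$ is an interval of some half-length $\tau$, and $\mathcal R(T,\ell)=\ell^2\rho(\tau)$. For $\tau>0$, (7) gives $|\ell|\le\kappa\tau^{r-1}$. Conversely, take $F=0$, $T=[-\tau,\tau]$, and $G$ nearly extremal in (6) with $[G]_\gamma\le1$ and $\|G^{(q+1)}\|_\infty\le1/\tau$. This shows that
$$
([-\tau,\tau],\ell)\ \text{ is admissible whenever }\ 0\le\ell<\kappa\tau^{r-1}. \tag{8}
$$
The formula for $\Gamma_1$ follows.

Finally, $r^r(1-r)^{1-r}=\sup_\tau\tau^{2r}/(1+\tau^2)$. Donoho, Liu and MacGibbon [11] show that $\tau^2/(1+\tau^2)\le1.25\rho(\tau)$ for all $\tau$. This gives the last inequality.

**Proof of (c).** First, (6) extends to periodic functions $E$ with Lipschitz $q$th derivative. To see this, mollify $E$ and multiply it by $\chi(w/A)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near $0$, and let $A\to\infty$. For $\gamma>0$ the cutoff adds $O(A^{-\gamma})$ to the Hölder seminorm. For $\gamma=0$, center $E$ first, so that the cutoff does not increase its oscillation.

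Kolmogorov's inequality [12] states that, on $\mathbb R$,
$$
\|U'\|_\infty\le\mathcal K_q\,\mathcal K_{q+1}^{-q/(q+1)}\,\|U\|_\infty^{q/(q+1)}\,\|U^{(q+1)}\|_\infty^{1/(q+1)},
$$
with equality for the periodic Euler splines. Subtracting a constant makes $\|U\|_\infty=[U]_0/2$. This proves the formula for $\gamma=0$.

For $q=2$, a central difference gives
$$
U'(0)\le x^{\gamma-1}[U]_\gamma+x^2\|U'''\|_\infty/24,\qquad x>0. \tag{9}
$$
Minimizing over $x$ gives (6) with the stated constant in place of $\kappa$.

For the converse, let $E(w)=w/2-w^3/6$ on $[-1,1]$, extended by repeated reflection across the odd integers. Then $E''$ is Lipschitz and $|E'''|=1$ almost everywhere. Folding the line onto $[-1,1]$ does not increase distances, and $E'$ is nonnegative, even and decreasing in $|w|$ on that interval. So $[E]_\gamma$ is attained at a pair $\pm x/2$ in $[-1,1]$. For this $x$, (9) is an equality. The constant is therefore sharp. ∎

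### 5.2 Upper bounds in Theorems 1(a) and 2

Fix $\lambda\in(1,2)$ and let $m=\lfloor n/\log n\rfloor$. Let $\mathcal F$ be the $\sigma$-field generated by $X_1,\dots,X_n,Y_1,\dots,Y_m$. All bounds in this section are uniform over $\mathcal P$.

**Lemma 6.** *One can compute $\mathcal F$-measurable quantities $\hat a$, $T$, $\ell$ and a randomized statistic $y\in\mathbb R^k$ with the following property. For each $P\in\mathcal P$ there are an $\mathcal F$-measurable vector $t$ and an event $\mathcal E\in\mathcal F$ of probability $1-O(n^{-3})$ on which:*

- *$(T,\ell)$ is admissible and $t\in T$;*
- *given $\mathcal F$, $y\sim\mathcal N(t,I_k)$;*
- *$f(0)=\hat a-\lambda^{2+r}s_n\,\ell^Tt+o(s_n)$.*

*Proof.* **The kernel.** We need $K\in C_c^\infty$ with $\int K=1$, vanishing moments of orders $1,\dots,q-1$, and $\int|K|\le\lambda$. Take a probability density $K_0\in C_c^\infty$, and functions $\chi_j\in C_c^\infty$ with $\int u^i\chi_j(u)\,du=\mathbf 1\{i=j\}$ for $0\le i,j<q$. For large $A$, the function
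$$
K(u)=K_0(u)-\sum_{j=1}^{q-1}A^{-j-1}\chi_j(u/A)\int v^jK_0(v)\,dv
$$
has these properties. Put $b=h_n/\log n$ and $K_b=K(\cdot/b)/b$.

**The first subsample.** Let $\tilde\beta$ be the normalized least squares estimator from the first $m$ observations. Let the rows of the $k\times p$ matrix $V$ complete $\tilde\beta$ to an orthonormal basis. Put $\theta=V\beta_0^T$ and
$$
\hat F(w)=\frac1m\sum_{i\le m}K_b(w-\tilde\beta X_i),\qquad \hat G(w)=\frac1m\sum_{i\le m}K_b(w-\tilde\beta X_i)VX_i .
$$
Their counterparts with the true reduction are
$$
F^\circ(w)=\frac1m\sum_{i\le m}K_b(w-W_i),\qquad G^\circ(w)=\frac1m\sum_{i\le m}K_b(w-W_i)Z_i .
$$

Set $\delta_n=n^{-1/2}\log^2n$ and $\nu_n=\log n/\sqrt{mb}$. Let $\mathcal E$ be the event on which:

1. $\|\tilde\beta-\beta_0\|\le\delta_n$, and $S:=\sum_{i>m}X_iX_i^T\succeq n\lambda^{-2}I_p$;
2. $\|(F^\circ-K_b*f)^{(j)}\|_\infty\le\nu_nb^{-j}$ and $\|(G^\circ-K_b*\mu)^{(j)}\|_\infty\le\nu_nb^{-j}$ for $j=0,1,q$;
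3. every interval of length $b$ contains at most $Cmb$ of the points $W_1,\dots,W_m$.

Item 1 holds with probability $1-O(n^{-3})$, by Hoeffding's inequality for the Gram matrices and the conditional normality of least squares.

For item 2, each summand, multiplied by $b^j$, is $O(b^{-1})$ and has variance $O(b^{-1})$, because $f\le B$. Bernstein's inequality bounds the failure probability at one point by $Ce^{-c\log^2n}$. A grid of mesh $n^{-3}$ gives uniformity in $w$. Item 3 follows in the same way from a smooth majorant of an indicator. Hence $P(\mathcal E)=1-O(n^{-3})$.

**Linearization.** On $\mathcal E$ we have $\|\theta\|\le\delta_n$ and $\beta_0=(1-\|\theta\|^2)^{1/2}\tilde\beta+\theta^TV$. Therefore
$$
W_i=\tilde\beta X_i+\theta^TVX_i+O(\delta_n^2),\qquad VX_i=VZ_i+O(\delta_n).
$$
Since $\delta_n=o(b)$, item 3 shows that only $O(mb)$ summands contribute at each $w$. Taylor's formula then gives
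$$
\|(F^\circ-\hat F+\theta^T\hat G')^{(j)}\|_\infty\le C\delta_n^2b^{-j-2}\qquad(j=0,q),
$$
$$
\|(\hat G-VG^\circ)^{(j)}\|_\infty\le C\delta_nb^{-j-1}\qquad(j=0,1).
$$

Up to logarithmic factors, $b$, $\delta_n$ and $\nu_n$ have orders $h_n$, $h_n^{q+1-\gamma}$ and $h_n^{q+1/2-\gamma}$. As $\gamma<1/2$,
$$
\delta_n^2b^{-j-2}+\nu_nb^{-j}=o(h_n^{q-j})\quad(j=0,q),\qquad b^{-\gamma}(\delta_n/b+\nu_n)\to0 .
$$
Moreover,
$$
\|(K_b*f)^{(q)}\|_\infty\le\lambda L,\qquad [K_b*\mu]_\gamma\le\lambda M,\qquad K_b*f(0)-f(0)=O(b^q)=o(s_n).
$$
Using (5), we conclude that for large $n$, on $\mathcal E$,
$$
[\hat G]_\gamma\le\lambda^2M,\qquad \|\hat F^{(q)}-\theta^T\hat G^{(q+1)}\|_\infty\le\lambda^2L,\qquad f(0)=\hat F(0)-\theta^T\hat G'(0)+o(s_n). \tag{10}
$$

**Rescaling.** Let $(L',M',\sigma')=(\lambda^2L,\lambda^2M,\lambda\sigma)$. Define $h$ and $s$ by (2) with these constants, so that $s=\lambda^{2+r}s_n$. Define $F$, $G$ and $t$ by
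$$
\hat F(w)=L'h^qF(w/h),\qquad \hat G(w)=M'h^\gamma G(w/h),\qquad t=\sqrt n\,\theta/\sigma' .
$$
Put $\hat a=\hat F(0)$, $\ell=G'(0)$ and
$$
T=\{u\in\mathbb R^k:\|u\|\le\log^3n,\ \|F^{(q)}-u^TG^{(q+1)}\|_\infty\le1\}.
$$
Since $M'h^{\gamma-1}\sigma'/\sqrt n=L'h^q$, the first and third assertions follow from (10).

**The second subsample.** Let $\check\beta$ be the unnormalized least squares estimator from the observations $i>m$. Given $\mathcal F$, the vector $\sqrt n\,V\check\beta^T/\sigma'$ is normal with mean $t$ and known covariance $n\lambda^{-2}VS^{-1}V^T$. On $\mathcal E$ this covariance is at most $I_k$. Adding normal noise with the complementary covariance gives $y$. ∎

**Quadratic risk.** Fix $\epsilon>0$. Each admissible pair has a bounded rule $\delta$ whose maximal risk is less than $\Gamma_k+\epsilon$. For a fixed bounded rule, the maximal risk is continuous in $(T,\ell)$, with the Hausdorff metric on $T$. By separability, one countable list of rules serves all admissible pairs. We use the first rule on the list that works, which is a measurable choice.

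Let $\hat f$ be $\hat a-\lambda^{2+r}s_n\delta(y)$, truncated to $[0,B]$. Put $\hat f=0$ if the construction is undefined. Conditioning on $\mathcal F$ gives
$$
\sup_{\mathcal P}\mathbb E\{\hat f-f(0)\}^2\le\lambda^{4+2r}s_n^2\{\Gamma_k+\epsilon+o(1)\}+O(n^{-3}).
$$
Now let $\lambda\downarrow1$ and $\epsilon\downarrow0$.

**Confidence intervals.** Take $\tau>z_\alpha$. Use instead the first affine rule with rational coefficients that satisfies both bounds of Lemma 5 up to $\epsilon$. On $\mathcal E$, its error is conditionally normal, and its absolute bias plus $\tau$ standard deviations is at most $\kappa\tau^r+\epsilon(1+\tau)$. So for the half-length
$$
\lambda^{2+r}s_n\{\kappa\tau^r+\epsilon(2+\tau)\},
$$
each tail probability is at most $\Phi(-\tau)+O(n^{-3})$. This is less than $\alpha$ for large $n$. Let $\lambda\downarrow1$, $\epsilon\downarrow0$ and $\tau\downarrow z_\alpha$. ∎

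### 5.3 Lower bounds in Theorems 1(a) and 2

Write $x=(w,z)\in\mathbb R\times\mathbb R^k$. Let $\phi_0\in C_c^\infty(\mathbb R^p)$ be a density, and let $f_0,\mu_0$ be the functions that it defines for the direction $(1,0,\dots,0)$. Take $g\in C_c^\infty(\mathbb R^k)$ and $\psi\in C_c^\infty(\mathbb R^k;\mathbb R^k)$ with
$$
\int g=1,\qquad\int\psi=0,\qquad\int z\psi(z)^Tdz=I_k .
$$
Given positive $L',M',\sigma'$, define $h$ and $s$ by (2) with these constants, and put $e=\sigma'/\sqrt n$. For $F,G,T$ as in (3), let
$$
\phi_n(w,z)=a_n\phi_0(w,z)+L'h^qF(w/h)g(z)+M'h^\gamma G(w/h)^T\psi(z),
$$
$$
\beta_t=(c_t,et^T),\qquad c_t=(1-e^2\|t\|^2)^{1/2}.
$$
Here $a_n=1-L'h^{q+1}\int F$, so that $\int\phi_n=1$. Note that $\phi_n$ does not depend on $t$.

**Lemma 7.** *Suppose that $\phi_n\ge0$, and let $f_{n,t},\mu_{n,t}$ correspond to the design $\phi_n$ and the direction $\beta_t$. Uniformly in $t\in T$ and $w\in\mathbb R$, for $j=0,q$,*
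$$
f_{n,t}^{(j)}(w)=f_0^{(j)}(w)+L'h^{q-j}\{F^{(j)}(w/h)-t^TG^{(j+1)}(w/h)+o(1)\}. \tag{11}
$$
*Also, uniformly in $t\in T$,*
$$
\big[\mu_{n,t}-\mu_0-M'h^\gamma(0,G(\cdot/h))\big]_\gamma\to0. \tag{12}
$$

*Proof.* For a function $u$ on $\mathbb R^p$, let
$$
\mathcal I_tu(w)=c_t^{-1}\int u\big((w-et^Tz)/c_t,\,z\big)\,dz .
$$
Then $f_{n,t}=\mathcal I_t\phi_n$ and $\mu_{n,t}=\mathcal I_t\{(I-\beta_t^T\beta_t)x\,\phi_n\}$. Recall that $e\asymp h^{q+1-\gamma}$ and $c_t=1+O(e^2)$.

Consider the $j$th derivative of $f_{n,t}$. The first term of $\phi_n$ contributes $f_0^{(j)}+O(e+h^{q+1})$. The second contributes $L'h^{q-j}\{F^{(j)}(w/h)+O(e/h)\}$. For the third, expand $G^{(j)}$ to first order in $et^Tz/h$. The conditions on $\psi$ give the contribution
$$
M'h^{\gamma-j}\{-(e/h)\,t^TG^{(j+1)}(w/h)+O(e^2/h^2)\}.
$$
Since $M'h^{\gamma-1}e=L'h^q$, this proves (11).

For (12), use $(I-\beta_t^T\beta_t)x=(0,z)+O(e)$, where the error is linear in $x$. Expand in the same way, to order zero. The function in (12) is then uniformly $o(h^\gamma)$, and its derivative is uniformly $o(h^{\gamma-1})$. Apply (5) with $b=h$. ∎

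**The base design.** Choose a symmetric density $f_0\in C_c^\infty(\mathbb R)$ that is constant and positive near $0$, with $\|f_0^{(q)}\|_\infty<L$ and $\int w^2f_0>1$. A sufficiently wide dilation of a fixed bump will do.

Let $g_1\in C_c^\infty(\mathbb R^k)$ be a radial density with identity covariance and $g_1(0)>0$. Put $g_a=a^{-k}g_1(\cdot/a)$, and take
$$
g=g_A,\qquad\psi(z)=A^{-2}zg_A(z).
$$
Here $A\ge2$ is so large that $M\|\psi(z)\|\le f_0(0)g_A(z)/2$ for all $z$. For $\lambda\in(1,2)$, define
$$
\phi_0(w,z)=f_0(w)\{(1-\chi(w))g_{\sqrt\lambda}(z)+\chi(w)g_A(z)\},
$$
where $0\le\chi\le1$ is smooth and equals one near $0$. We take the support of $\chi$ so small that $\int zz^T\phi_0=vI_k$ with $1<v<\lambda^2$.

Then $\mu_0=0$ and $\int xx^T\phi_0\succ I_p$. The support of $\phi_0$ lies in a ball whose radius depends only on $p,q,L,M$. This radius is $R_0$.

**Embedding an admissible pair.** Fix an admissible $(T,\ell)$ and take $(L',M',\sigma')=(L,M,\sigma)/\lambda$. Then $s=\lambda^{-1-r}s_n$.

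For large $n$ we have $h^\gamma\|G\|_\infty\le1$. When $\gamma=0$, this holds because $G$ has compact support and $[G]_0\le1$. The choice of $A$ then gives $\phi_n\ge0$. Condition B.1 holds because $\phi_n\to\phi_0$ in $L^1$ and the support is not enlarged.

Since $f_0^{(q)}$ vanishes near $0$, (3) and (11) give
$$
\|f_{n,t}^{(q)}\|_\infty\le\max(\|f_0^{(q)}\|_\infty,L')+o(1).
$$
By (12), $[\mu_{n,t}]_\gamma\le M'+o(1)$. Hence, for large $n$, all the laws $P_{n,t}$ defined by $\phi_n$, $\beta_t$ and B.4 belong to $\mathcal P$. Their targets are
$$
f_{n,t}(0)=f_0(0)+s\{F(0)-\ell^Tt+o(1)\}. \tag{13}
$$

**Comparison with the Gaussian problem.** Given $y\sim\mathcal N(t,I_k)$, we simulate a sample as follows. Draw $X_i=(w_i,z_i)$ independently from $\phi_n$, and let $\mathbf z$ be the $n\times k$ matrix with rows $z_i^T$. With probability tending to one, $\mathbf z^T\mathbf z\preceq n\lambda^2I_k$. On that event put
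$$
\mathbf Y=\mathbf w+e\,\mathbf zy+\boldsymbol\zeta',\qquad\boldsymbol\zeta'\sim\mathcal N(0,\sigma^2I_n-e^2\mathbf z\mathbf z^T).
$$
The covariance matrix is nonnegative definite, and the procedure does not involve $t$. Given the design, $\mathbf Y\sim\mathcal N(\mathbf w+e\mathbf zt,\sigma^2I_n)$.

Replacing $\mathbf w$ by $c_t\mathbf w$ costs $O(ne^4)=o(1)$ in Kullback–Leibler divergence. So the simulated sample is within $o(1)$ of $P_{n,t}^{\otimes n}$ in total variation, uniformly in $t\in T$.

**Quadratic risk.** Given an estimator $\hat f$, apply $F(0)-(\hat f-f_0(0))/s$ to the simulated sample, and truncate the result to $\{\ell^Tt:t\in T\}$. This is a randomized rule for the Gaussian problem, with bounded loss. By Jensen's inequality, randomization does not lower the minimax risk. So (13) gives
$$
\liminf_{n\to\infty}s^{-2}\inf_{\hat f}\sup_{\mathcal P}\mathbb E\{\hat f-f(0)\}^2\ge\mathcal R(T,\ell).
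$$
Let $\lambda\downarrow1$ and take the supremum over admissible pairs.

**Confidence intervals.** Take $0<\tau<z_\alpha$ and $0<\ell<\kappa\tau^{r-1}$. Use the pair (8), completed with zero coordinates. By (13), the targets at $t=\pm\tau$ differ by $2s\{\tau\ell+o(1)\}$.

Suppose that an interval of half-length at most $(1-\epsilon)s\tau\ell$ has both tail errors at most $\alpha$, for infinitely many $n$. Comparing its center with the midpoint of the two targets gives a test with both errors at most $\alpha$. The simulation turns this into a test between $\mathcal N(-\tau,1)$ and $\mathcal N(\tau,1)$ with both errors at most $\alpha+o(1)$. That is impossible, since $\Phi(-\tau)>\alpha$.

Letting $\epsilon\downarrow0$, $\lambda\downarrow1$, $\ell\uparrow\kappa\tau^{r-1}$ and $\tau\uparrow z_\alpha$ gives $\liminf\Lambda_n(\alpha)/s_n\ge\kappa z_\alpha^r$. ∎

### 5.4 Proof of Theorem 3

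We superpose perturbations at widely separated scales, a device used for other functionals by Ritov and Bickel [13]. For two pairs consisting of a design density and a direction, define the distance
$$
D=\|\phi-\bar\phi\|_\infty+\|\beta-\bar\beta\|+\|f^{(q)}-\bar f^{(q)}\|_\infty+[\mu-\bar\mu]_\gamma .
$$
All supports lie in a fixed ball. Hence the target is continuous for $D$ in both response models. So is the law of a sample of fixed size, in total variation.

Start from the base design of Section 5.3 and the direction $(1,0,\dots,0)$. The constraints on $\mathbb EXX^T$, $f^{(q)}$ and $\mu$ hold strictly, and $\phi_0$ is bounded away from zero on a ball $\mathbb B$ centered at the origin. These properties persist within some distance $d_0>0$.

Take a new $\psi$, supported in the ball of half the radius of $\mathbb B$, with $\int\psi=0$ and $\int z\psi^T=I_k$. Fix a pair from (8) with $\ell>0$ and $F=0$, completed with zero coordinates. Its half-length $\tau$ is a small constant chosen below.

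Suppose that a smooth design and a direction have been constructed at stage $j-1$. Apply Lemma 7 to them, in an orthonormal frame whose first vector is that direction, with $\sigma'=\sigma$ and $L'=M'=\epsilon_j$. The points $t=\pm\tau$ give two candidates with a common smooth design, which is nonnegative when $\epsilon_j$ is small. They have three properties.

1. By (11) and (12), both are within distance $C\epsilon_j+o(1)$ of the previous stage as $n\to\infty$.
2. Their targets differ by at least $\omega_js_n$ for large $n$, where $\omega_j>0$. For $f(0)$ this follows from (11). In the binary model the target is $f(0)/\{2P(Y=a)\}$, and the two values of $P(Y=a)$ differ by $O(n^{-1/2})=o(s_n)$.
3. In either model, the Kullback–Leibler divergence between the two samples is at most $Cn\|\beta_\tau-\beta_{-\tau}\|^2\le C'\tau^2$. We fix $\tau$ so that their total variation distance is at most $1/5$.

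Choose $n_j>n_{j-1}$ so large that the $o(1)$ in property 1 is below $\epsilon_j$, property 2 applies, and $4c_{n_j}<\omega_j$. By the two-point testing bound, under one of the candidates the error of $\hat f_{n_j}$ exceeds $2c_{n_j}s_{n_j}$ with probability at least $2/5$. Take that candidate as stage $j$.

By continuity there is $d_j>0$ such that, under every law within distance $d_j$ of stage $j$, the error exceeds $c_{n_j}s_{n_j}$ with probability at least $1/3$. We choose each $\epsilon_j$ so small that step $j$ has length at most $2^{-j}\min_{i<j}d_i$.

The designs then converge uniformly and the directions converge. The functions $f$ and $\mu$ converge in the corresponding norms to those of the limit law. This law is within distance $d_j$ of stage $j$ for every $j\ge0$, so it has all the required properties. ∎

### 5.5 Proof of Proposition 4

Let $\Delta=\hat\beta-\beta_0$. With probability tending to one, $\|\Delta X_i\|\le h$ for all $i$. On that event,
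$$
K(\hat\beta X_i/h)-K(W_i/h)=h^{-1}\nabla K(W_i/h)^T\Delta X_i+O(\|\Delta\|^2h^{-2})\,\mathbf 1\{\|W_i\|\le Ch\}.
$$
By Markov's inequality, $(nh^d)^{-1}\sum_i|Q_i|\mathbf 1\{\|W_i\|\le Ch\}=O_P(1)$. So the quadratic terms contribute $O_P(1/(nh^2))$.

The linear terms contribute $h^{-1}\mathrm{tr}(\Delta H_n)$, where
$$
H_n=\frac1{nh^d}\sum_{i=1}^nQ_iX_i\nabla K(W_i/h)^T .
$$
This matrix has mean $\int\mu_Q(hu)\nabla K(u)^Tdu$, and its entries have variance $O(1/(nh^d))$. Replacing it by its mean costs $O_P(n^{-1}h^{-1-d/2})$, which proves (4). ∎
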